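# The Alternation Depth of Queries Determined by Guarded Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program *determines* a Boolean query if it has an answer set on every finite or countably infinite input, and all answer sets on the same input agree on the query. We consider guarded programs with generalized literals (GgPs) whose predicates have arity at most $k$, where $k\ge 2$. Every query determined by such a program is definable in fixed point logic with alternation depth at most $k-1$, and the definition is guarded if the program has no free rules. The bound is optimal for every $k$, even against unguarded formulas. The lower bounds use infinite inputs.

For GgPs without constants and free rules, this tells us when unstratified negation can be eliminated. Over binary inputs, every determined query is expressible in Datalog LITE. Over ternary inputs this fails, even for a five-rule program that always has exactly one answer set. Without generalized literals, a stratified guarded program suffices at every arity.

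**Keywords:** Answer Set Programming, Guarded Fixed Point Logic, Alternation Hierarchy, Separation

## 1. Introduction

The rules $in(X)\gets not\ out(X)$ and $out(X)\gets not\ in(X)$ guess a set of nodes in a graph. With constraints saying that the set is non-empty and that each member has a successor in it, they certify that the graph has an infinite path. The rule
$$well(X)\gets[\forall Y\cdot edge(X,Y)\Rightarrow well(Y)],$$
with a constraint saying that $well$ holds everywhere, certifies the opposite. Consider a program that chooses one of the two certificates and derives $q$ if it chooses the first. It has an answer set on every graph, often many, and they all agree on $q$. We say that it *determines* $q$. The guess was not really needed: the rule for $well$ together with $q\gets not\ well(X)$ is a stratified program for the same query.

These rules belong to the *guarded generalized programs* (GgPs) of Heymans, Van Nieuwenborgh, and Vermeir [2008]. Those authors reduce satisfiability checking for GgPs to alternation-free guarded fixed point logic, and from there to the stratified language Datalog LITE [Gottlob et al. 2002]. On this basis they describe negation as failure as "semantic sugar". Their reduction, however, hands the answer set to the stratified program as part of its input, so it checks the guess without removing it. We ask whether the guess can be removed whenever the answer does not depend on it, and at what cost.

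The cost is fixed point alternation, and it is governed by arity. For $k\geq 2$, a query determined by a GgP of arity at most $k$ has a fixed point definition of alternation depth at most $k-1$, however large the program is (Corollary 3.7). For every such $k$, some GgP of arity $k$ needs this depth (Theorem 4.2). Thus determined queries reach arbitrarily high in the alternation hierarchy, although each answer set is checked by a single least fixed point.

The closest earlier results concern trees and transition systems. Rabin [1970] separated disjoint Büchi tree languages by weakly definable ones, and Kupferman and Vardi [2003] showed that $\Sigma_2\cap\Pi_2$ is the alternation-free fragment of the modal $\mu$-calculus. Our case $k=2$ is an analogue of these theorems, and the analogue fails from arity three on. Santocanale and Arnold [2005] extended Rabin's theorem to nondeterministic automata of higher index. There, the level of the separator is dictated by the priorities of the given automata, whereas here it is dictated by the vocabulary.

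For guarded fixed point logic, definability and interpolation are studied in [Grädel et al. 2002; Benedikt et al. 2019]. Arity two is also known to be the threshold for Craig interpolation in the guarded fragment [Hoogland and Marx 2002]. We know of no earlier bound on the alternation depth of explicit definitions in terms of arity.

We borrow several techniques. Tree-like models assembled from types come from [Grädel and Walukiewicz 1999], and the reduction of two-way paths to traces along a branch comes from [Vardi 1998]. Reading a separator off a finite-memory strategy follows [Santocanale and Arnold 2005; Clemente and Skrzypczak 2021]. The diagonal arguments adapt [Arnold 1999]; see also [Bradfield 1999]. The new ingredients are an analysis of the elements that persist along a branch (Lemma 3.4) and a family of parity games in which a GgP can certify a win for either player (Theorem 4.1).

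Section 2 recalls the necessary notions. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats stratified programs, and Section 6 lists open questions.

## 2. Preliminaries

### 2.1 Open Answer Set Programming

We follow [Heymans et al. 2008]. Terms are variables or constants, and an atom is *regular* if it is not an equality. A *generalized literal* has the form $[\forall\mathbf Y\cdot\phi\Rightarrow\psi]$, with $\phi$ a Boolean combination of atoms and $\psi$ an atom.

In a *rule* $\alpha\gets\beta$, the head $\alpha$ consists of at most one regular atom and finitely many naf-atoms $not\ a$. The body $\beta$ is a finite set of atoms, naf-atoms, and generalized literals. We write $\alpha^+,\beta^+$ for the atoms and $\alpha^-,\beta^-$ for the atoms under $not$. A rule $p(\mathbf t)\lor not\ p(\mathbf t)\gets$ is *free*.

A generalized literal is *guarded* if one conjunct of $\phi$ is an atom containing all variables of the literal, free or bound. A rule is *guarded* if its generalized literals are guarded and some atom of $\beta^+$ contains all its free variables. We tacitly guard rules with at most one free variable by $X=X$. A *GgP* is a finite set of guarded or free rules.

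A *universe* $U$ is a non-empty countable set containing the constants. Let $M$ be a set of ground regular atoms. The *reduct* of a program is obtained as follows:

1. Ground the program over $U$.
2. Keep the rules in which all of $\alpha^-$ is true and all of $\beta^-$ is false in $M$, and delete their naf-atoms.
3. Replace each generalized literal by the atoms $\psi[\mathbf y]$ for which $\phi[\mathbf y]$ is true in $M$.

Then $(U,M)$ is an *open answer set* if $M$ is the least model of the reduct.

### 2.2 Determined Queries

Let $\sigma$ be a finite set of *input predicates*. An *input* $\mathcal A=(U,A)$ is a universe together with a set of ground $\sigma$-atoms. A program $P$ is *over* $\sigma$ if no input predicate occurs in any $\alpha^+$. Let $F_\sigma$ contain the rule $p(\mathbf X)\lor not\ p(\mathbf X)\gets$ for each $p\in\sigma$. An *answer set of $P$ on $\mathcal A$* is a set $M$ with $\sigma$-part $A$ such that $(U,M)$ is an open answer set of $P\cup F_\sigma$.

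**Definition 2.1.** A program $P$ over $\sigma$ *determines* a nullary predicate $q$ if it has an answer set on every input and any two answer sets on the same input agree on $q$. The *determined query* is the class of inputs on which $q$ holds.

We need a version of the well-supportedness criterion of Fages [1994]. An *item* is a ground regular non-input atom, or a ground instance of a generalized literal of $P$. Generalized literals are evaluated in $(U,M)$ as first-order formulas.

A ground rule is *applied* if $\beta$ and all of $\alpha^-$ are true. It is then a *support* of the atom in $\alpha^+$, if there is one. The *premises* of a ground rule are the items in $\beta^+$ and the generalized literals in $\beta$. The *premises* of a generalized literal are the items $\psi[\mathbf y]$ for which $\phi[\mathbf y]$ is true.

**Lemma 2.2.** *A set $M$ with $\sigma$-part $A$ is an answer set of $P$ on $(U,A)$ iff*

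1. *every applied ground rule has an atom of $M$ in $\alpha^+$, and*
2. *there is a well-founded relation $\prec$ on the true items such that each true non-input atom has a support whose premises precede the atom, and each true generalized literal is preceded by its premises.*

*In that case $\prec$ can be chosen to be a well-order.*

*Proof.* Condition 1 says that $M$ is a model of the reduct. Given this, $M$ is an answer set iff the reduct derives all of $M$ from $A$, which follows from condition 2 by well-founded induction.

Conversely, let $T^\xi$ be the stages of this derivation, with $T^0=A$. Since bodies may be infinite, $\xi$ ranges over the ordinals. Rank a true atom by the least $\xi$ such that it belongs to $T^{\xi+1}$. Rank a true generalized literal by the least $\xi$ such that $T^\xi$ contains its premises. Well-order the true items by rank, putting generalized literals before atoms of the same rank. ∎

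### 2.3 Fixed Point Logic and Parity Games

*Fixed point logic* (FPL) extends first-order logic with formulas $[\mathrm{LFP}\ W\mathbf X.\psi](\mathbf t)$ and $[\mathrm{GFP}\ W\mathbf X.\psi](\mathbf t)$, where $\psi$ is positive in $W$ and has its free first-order variables among $\mathbf X$. In *guarded fixed point logic* ($\mu$GF), each quantifier block is relativized to an atom that contains all free variables of its scope and does not use a fixed point variable.

We take formulas in negation normal form, with distinct bound predicate variables. Say that $W$ *depends on* $V$ if $V$ is free in the fixed point formula binding $W$, and close this relation transitively. The *alternation depth* is the greatest length of a sequence of variables, bound alternately by LFP and GFP, each of which depends on the previous one. It is invariant under negation. *Alternation-free* means of depth at most one.

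In a *parity game*, players 0 and 1 move through positions carrying finitely many different priorities. A player who cannot move loses. Player $i$ wins an infinite play if the least priority occurring infinitely often is congruent to $i$ modulo 2. We use four standard facts. For the last two, see [Arnold and Niwiński 2001; Grädel 2007].

**(G1)** From every position of a parity game, one player has a positional winning strategy [Emerson and Jutla 1991; Zielonka 1998].

**(G2)** In a game on a finite graph with an $\omega$-regular winning condition, one player has a finite-memory winning strategy, and it can be computed [Büchi and Landweber 1969].

**(G3)** An FPL sentence is true iff player 0 wins its *evaluation game*. Player 0 moves at $\lor$ and $\exists$, player 1 moves at $\land$ and $\forall$, and fixed points are unfolded. At a literal, player 0 wins iff the literal is true. One may use any priorities $\Omega(W)$ that are odd for LFP, even for GFP, and satisfy $\Omega(V)\le\Omega(W)$ whenever $W$ depends on $V$. All other positions get an upper bound of these priorities. This works because, among the variables unfolded along a closed walk through the subformulas, there is one on which all the others depend.

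If we choose the least positive priorities possible, then $\Omega(W)$ exceeds by at most one the length of the longest alternating sequence ending in $W$. So the priorities $1,\dots,d$ suffice for sentences of alternation depth at most $d-1$.

**(G4)** Conversely, take finitely many equations $W_s(\mathbf X)\equiv\varphi_s(\mathbf X)$ with priorities $\Omega(s)$, where each $\varphi_s$ is first-order and positive in all $W_t$. The tuples $\mathbf b$ such that player 0 wins the evaluation game from $W_s(\mathbf b)$ are definable in FPL, and in $\mu$GF if the $\varphi_s$ are guarded. The alternation depth is at most the largest number of different priorities in a strongly connected component of the system.

To obtain the formula, solve the components bottom-up. Within a component, eliminate the variables in order of decreasing priority, using LFP for odd and GFP for even priorities. A variable then depends only on variables of its own component whose priority is not larger, which gives the bound.

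## 3. Determined Queries via Fixed Point Logic

In this section, we derive the upper bound from a separation theorem. Fix $k\ge2$ and GgPs $P_0,P_1$ over $\sigma$. Let $C$ be the set of their constants, which all universes are assumed to contain. Suppose that the programs are *disjoint*: no input admits both an answer set of $P_0$ and an answer set of $P_1$. We treat two cases together.

- **Case A.** All predicates have arity at most $k$.
- **Case B.** The programs have no free rules, and the input predicates have arity at most $k$.

### 3.1 Types

Elements outside $C$ are *anonymous*. For a ground object $e$, let $el(e)$ be the set of its anonymous elements. We say that $e$ *lies in* $B$ if $el(e)\subseteq B$.

In Case A, a *bag* is any set of at most $k$ anonymous elements. In Case B, a *bag* is a set of at most one anonymous element, or the set $el(a)$ of a true input atom $a$.

**Definition 3.1.** An *$i$-type* on a finite set $B$ assigns truth values to the input atoms and the items of $P_i$ over $B\cup C$, and linearly orders the true items by $\prec$. With respect to these truth values, we require:

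- **(T0)** $B$ is a bag.
- **(T1)** Every applied ground rule of $P_i$ over $B\cup C$ has a true atom in $\alpha^+$.
- **(T2)** If $g=[\forall\mathbf Y\cdot\phi\Rightarrow\psi]$ and $\phi[\mathbf y]$ are true, with $\mathbf y$ in $B\cup C$, then $\psi[\mathbf y]$ is true. If it is an item, then $\psi[\mathbf y]\prec g$.

A *witness* for a true non-input atom is a support whose premises precede the atom. A *witness* for a false generalized literal is an instance with $\phi[\mathbf y]$ true and $\psi[\mathbf y]$ false. An item $e$ of one of these two kinds is a *demand* if it has no witness lying in $el(e)$.

**Lemma 3.2.** *An answer set of $P_i$, well-ordered as in Lemma 2.2, induces an $i$-type on every bag. Every demand $e$ of such a type has a witness in the type induced on some bag that properly contains $el(e)$.*

*Proof.* The first statement is immediate from Lemma 2.2.

Every true atom lies in a bag. In Case A this follows from the arity bound. In Case B it is clear for input atoms and equalities. For other atoms it follows by induction on $\prec$, because the guard of a support contains all anonymous elements of that support.

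The answer set contains a witness for $e$. All anonymous elements of the witness, including those of $e$, occur in one true atom: its guard, or the head of a free rule. So the witness lies in a bag. This bag differs from $el(e)$ because $e$ is a demand. ∎

### 3.2 The Satisfiability Game

Write $[m]=\{1,\dots,m\}$. A *pair* $\tau=(\tau_0,\tau_1)$ consists of a 0-type and a 1-type on the same set $[m]$, $m\le k$, that agree on the input atoms. There are finitely many pairs.

Builder and Refuter play the following game. Builder starts with a pair on some $[m]$ such that $[m]\cup C\neq\emptyset$. A round from the current pair $\tau$ has two moves.

1. Refuter chooses $i$ and a demand $e$ of $\tau_i$. The elements of $I=el(e)$ are *kept* and renumbered $1,\dots,|I|$ in their current order. The other elements are *dropped*.
2. Builder adds fresh elements $|I|+1,\dots,m'$ and chooses a pair $\tau'$ on $[m']$. It must agree with $\tau$ on the kept elements, in truth values and in both orders, and $\tau'_i$ must contain a witness for $e$.

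A player who cannot move loses. Since $e$ is a demand, a legal answer has $|I|<m'\le k$.

Identifying kept elements across rounds, a play yields bags $B_0,B_1,\dots$ and sets of kept elements $I_n=B_n\cap B_{n+1}$. An *$i$-trace* on an interval of rounds is a sequence $(f_n)$ of true items of $P_i$ such that $f_n$ lies in $I_n$ and $f_{n+1}\preceq f_n$ in $B_{n+1}$. An infinite play is *$i$-sound* if all its infinite $i$-traces are eventually constant. Builder wins an infinite play iff it is both 0-sound and 1-sound.

Soundness does not depend on finite prefixes. It is $\omega$-regular, since a Büchi automaton can guess a trace with infinitely many strict descents.

**Lemma 3.3.** *If Builder has a winning strategy, then $P_0$ and $P_1$ are not disjoint.*

*Proof.* Take the tree of finite plays that follow the strategy and end in a pair. Give each node $v$ a bag $B_v$, using globally new elements as the fresh ones. The nodes whose bags contain a given set are connected in the tree, and adjacent nodes agree on whatever lies in both bags. So truth values and comparisons do not depend on the node at which they are read.

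Let $U=C\cup\bigcup_v B_v$, and let $M_i$ consist of the regular atoms that are true in some $i$-type of the tree. The sets $M_0$ and $M_1$ have the same $\sigma$-part. We verify the conditions of Lemma 2.2 for $M_i$.

Builder answers every demand. Hence each true non-input atom and each false generalized literal at $v$ has a witness at $v$ or at a child of $v$. In particular, a generalized literal that is false in a type is false in $M_i$. Now let $g$ be true in a type, and let an antecedent $\phi[\mathbf y]$ of $g$ be true in $M_i$. Its guard lies in some bag, and (T2) applies there. So $g$ is true in $M_i$, and each of its premises precedes it at some node.

Thus the types carry the correct truth values. Every applied rule lies in some bag, because its guard is true or it is a free rule with a true head. So (T1) gives condition 1.

Let $\prec$ be the union of the orders of the $i$-types. A generalized literal that lies in no bag has no premises. For condition 2, it therefore remains to show that $\prec$ is well-founded.

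A *walk* is a sequence of entries $(v,f)$, where $f$ is a true item lying in $B_v$. Each step either keeps $f$ and moves to an adjacent node, or keeps $v$ and *descends* to a smaller item. We claim that if a walk leads from $(v,f)$ to $(v,f')$, then $f'\preceq f$ at $v$, and strictly so if the walk contains a descent.

We use induction on the length, the claim being clear for at most one step. If the walk is at $v$ at an intermediate time, split it there. Otherwise it enters a neighbour $w$ in its first step and returns from the same $w$ in its last step. Then $f$ and $f'$ lie in both bags, and the induction hypothesis at $w$ proves the claim.

An infinite $\prec$-descending chain gives a walk with infinitely many descents. By the claim and the finiteness of types, this walk visits each node only finitely often. Let $v_0$ be the visited node closest to the root. Inductively, after its last visit to $v_n$, the walk carries some item $f_n$ to a child $v_{n+1}$. By the claim at the nodes $v_{n+1}$, the $f_n$ form an $i$-trace with infinitely many strict descents. So the branch through the $v_n$ is a play lost by Builder, a contradiction. ∎

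By (G2), Refuter has a finite-memory winning strategy. Let $H$ be its finite graph. A vertex $s$ is a reachable combination of a pair and a memory state. At $s$, the strategy selects an index $i_s$ and a demand $e_s$, and we write $I_s=el(e_s)$. The vertex has one successor for each legal answer of Builder. No infinite path of $H$ is both 0-sound and 1-sound.

### 3.3 Bounding the Priorities

The *level* of a vertex $s$ is the largest $j\geq 0$ with $[j]\subseteq I_s$. Elements are numbered by age, so a vertex of level $j$ keeps the $j$ oldest elements but not the next one.

**Lemma 3.4.** *Let $D$ be a strongly connected subgraph of $H$ with at least one edge, and let $j$ be the least level in $D$. Then $j\le k-2$. Moreover, there is an $i$ such that no infinite path in $D$ that visits level $j$ infinitely often is $i$-sound.*

*Proof.* Along a path in $D$, the set $K$ of the $j$ oldest elements is always kept. Call a trace *outer* if none of its items lies in $K$. Call a finite path in $D$ an *$i$-barrier* if no outer $i$-trace runs along its whole length.

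Let $\pi$ be an infinite path in $D$ that visits level $j$ infinitely often. We claim that $\pi$ is $i$-sound iff it contains $i$-barriers starting arbitrarily late.

For the "only if" direction, observe that every element outside $K$ is eventually dropped. Its number exceeds $j$ and never increases, and each visit to level $j$ either drops the element or lowers its number. Suppose that no $i$-barrier starts at some round. Then outer $i$-traces of every length start there, and König's lemma gives an infinite one. Each of its items contains an element that is eventually dropped, so the trace is not eventually constant.

For the "if" direction, take an $i$-trace $(f_n)$ with infinitely many strict descents. Suppose that $f_n$ lies in $K$, and hence in all later bags. Then $f_l\preceq f_n$ in $B_l$ for all $l>n$, and strictly so once a descent has occurred. This follows by induction on $l$: both items lie in $I_l$, so their comparison carries over to $B_{l+1}$. Hence each of the finitely many items lying in $K$ occurs only finitely often in the trace. The trace is thus outer from some round on, and no $i$-barrier starts after that round. This proves the claim.

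Now $D$ cannot contain both a 0-barrier and a 1-barrier. Otherwise, strong connectivity would give a path that passes infinitely often through both barriers and through level $j$. That path would be 0-sound and 1-sound. Choosing $i$ such that $D$ has no $i$-barrier proves the second statement.

Finally, each $s$ in $D$ has a successor, so $|I_s|\le k-1$. If $j\ge k-1$, then $I_s=K$ throughout $D$. Every single vertex is then a barrier for both indices, which we have just excluded. ∎

**Lemma 3.5.** *The vertices of $H$ can be given priorities such that each strongly connected component uses at most $k-1$ different ones, and every $i$-sound infinite path satisfies the parity condition of player $i$.*

*Proof.* Call a component *cyclic* if it has an edge. We define a recursive procedure on a cyclic component $D$ and a number $p$.

Take $j$ and $i$ from Lemma 3.4, and choose $p'\in\{p,p+1\}$ with $p'\not\equiv i\pmod 2$. Remove the vertices of level $j$ from $D$. Call the procedure with $p'$ on every cyclic component of the remainder, and give priority $p'$ to all other vertices of $D$.

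Apply this with $p=0$ to the cyclic components of $H$, and give the remaining vertices priority 0. The least level grows with each nested call and stays in $\{0,\dots,k-2\}$. So calls are nested at most $k-1$ deep, and each component of $H$ uses at most $k-1$ priorities.

Given an infinite path, take the deepest call whose $D$ contains a tail of the path. The tail visits level $j$ infinitely often, since otherwise the call would not be deepest. So the least priority occurring infinitely often is $p'$, and player $1-i$ wins the path. By Lemma 3.4, the path is not $i$-sound. Hence it can be sound only for its winner. ∎

### 3.4 The Separating Sentence

We now let players 0 and 1 share the role of Builder on a given input $\mathcal A$. For a type $\rho$, let $\delta_\rho$ be the conjunction of literals saying that its arguments are distinct, are anonymous, and satisfy exactly the input atoms of $\rho$.

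The positions of the game $\mathcal G(\mathcal A)$ have the form $(s,\mathbf b)$, where $s$ is a vertex of $H$ and $\mathbf b$ lists the elements of $\mathcal A$ that stand for its bag. Let $i=i_s$, and let $\mathbf b_{I_s}$ be the subtuple of kept elements.

1. Player $i$ chooses an $i$-type $\tau'_i$ that agrees with the current $i$-type on the kept elements and contains a witness for $e_s$. This player also chooses an extension $\mathbf b'$ of $\mathbf b_{I_s}$ that satisfies $\delta_{\tau'_i}$.
2. Player $1-i$ chooses a $(1-i)$-type on the same set, with the same input atoms, that agrees with the current $(1-i)$-type on the kept elements.

The two types form a legal answer of Builder, and so select a successor $t$ of $s$. Play continues at $(t,\mathbf b')$. The game opens in the same way, with player 0 choosing first, nothing kept, no demand, and the two types forming a legal first move of Builder. Priorities are those of Lemma 3.5.

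**Theorem 3.6.** *Let $k\geq 2$, and let $P_0,P_1$ be disjoint GgPs over $\sigma$ as in Case A or Case B. One can compute an FPL sentence $\theta$ over $\sigma$ and $C$, of alternation depth at most $k-1$, that is true on all inputs with an answer set of $P_0$ and false on all inputs with an answer set of $P_1$. In Case B, $\theta$ is in $\mu$GF.*

*Proof.* Suppose that $P_i$ has an answer set on $\mathcal A$, well-ordered as in Lemma 2.2. Let player $i$ always choose the induced types, and choose bags as in Lemma 3.2 (any admissible bag in the opening). Then player $i$ can always move. Every $i$-trace of a resulting play maps to a non-increasing sequence in the well-order, and strict descents map to strict descents. So every infinite play is $i$-sound, and player $i$ wins $\mathcal G(\mathcal A)$ by Lemma 3.5.

It remains to express that player 0 wins. The game is described by the equations
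$$W_s(\mathbf X)\equiv\bigvee_{\tau'_0}\exists\mathbf Y\cdot\Big(\delta_{\tau'_0}(\mathbf X_{I_s},\mathbf Y)\land\bigwedge_{\tau'_1}W_t(\mathbf X_{I_s},\mathbf Y)\Big)\qquad\text{if }i_s=0,$$
$$W_s(\mathbf X)\equiv\bigwedge_{\tau'_1}\forall\mathbf Y\cdot\Big(\delta_{\tau'_1}(\mathbf X_{I_s},\mathbf Y)\Rightarrow\bigvee_{\tau'_0}W_t(\mathbf X_{I_s},\mathbf Y)\Big)\qquad\text{if }i_s=1.$$
Here the types range over the legal choices, and $t$ is the successor they select. The opening is described by a sentence of the first form.

The dependency graph of this system is $H$, so (G4) and Lemma 3.5 give $\theta$. In Case B, (T0) ensures that each $\delta$ contains an input atom with all its variables, or has at most one variable. Hence all quantifiers can be guarded. Every step of the construction is effective. ∎

**Corollary 3.7.** *Let $k\ge2$, and let $P$ be a GgP over $\sigma$ that determines $q$.*

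1. *If all predicates have arity at most $k$, the query is definable in FPL with alternation depth at most $k-1$.*
2. *If $P$ has no free rules and the input predicates have arity at most $k$, the query is definable in $\mu$GF with alternation depth at most $k-1$.*

*Proof.* Apply Theorem 3.6 to $P\cup\{\gets not\ q\}$ and $P\cup\{\gets q\}$. ∎

In particular, every query determined by a GgP can be evaluated in polynomial time on finite inputs. By contrast, the existence of an answer set can be NP-complete for a fixed GgP, as 3-colourability shows.

## 4. Determined Queries of High Alternation Depth

In this section, we show that the bound $k-1$ is attained. We use parity games whose positions are stacks, the priority of a position being its height.

For $d\ge1$, let $\sigma_d$ consist of predicates $own_j$ of arity $j$ and $move_{j,l}$ of arity $j+1$, where $0\le j\le d$ and $1\le l\le\min(j+1,d)$. Every input over $\sigma_d$ defines a *stack game*:

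- The positions are the tuples $\mathbf x=(x_1,\dots,x_j)$ with $j\le d$. Play starts at the empty tuple.
- Such a position has priority $j$, and it belongs to player 0 iff $own_j(\mathbf x)$ holds.
- Each atom $move_{j,l}(\mathbf x,y)$ gives a move from $\mathbf x$ to $(x_1,\dots,x_{l-1},y)$.

The program $S_d$ has the following rules, for all $j,l$ as above and $\mathbf X=X_1,\dots,X_j$. The first group guesses a winner and a set of moves:
$$\begin{aligned}
q_0&\gets not\ q_1\\
q_1&\gets not\ q_0\\
reach_0&\gets\\
pick_{j,l}(\mathbf X,Y)&\gets move_{j,l}(\mathbf X,Y),\ reach_j(\mathbf X),\ not\ skip_{j,l}(\mathbf X,Y)\\
skip_{j,l}(\mathbf X,Y)&\gets move_{j,l}(\mathbf X,Y),\ reach_j(\mathbf X),\ not\ pick_{j,l}(\mathbf X,Y)\\
reach_l(X_1,\dots,X_{l-1},Y)&\gets pick_{j,l}(\mathbf X,Y)
\end{aligned}$$
The second group checks that the guessed winner always has a picked move, and that no move of the opponent is skipped:
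$$\begin{aligned}
turn_j(\mathbf X)&\gets reach_j(\mathbf X),\ own_j(\mathbf X),\ q_0\\
turn_j(\mathbf X)&\gets reach_j(\mathbf X),\ not\ own_j(\mathbf X),\ q_1\\
moved_j(\mathbf X)&\gets pick_{j,l}(\mathbf X,Y)\\
&\gets turn_j(\mathbf X),\ not\ moved_j(\mathbf X)\\
&\gets skip_{j,l}(\mathbf X,Y),\ not\ turn_j(\mathbf X)
\end{aligned}$$
The third group checks the parity condition. For $1\le l\le d$, and for the $i\in\{0,1\}$ with $i\not\equiv l\pmod 2$, it contains
$$\begin{aligned}
well_l(X_1,\dots,X_l)&\gets reach_l(X_1,\dots,X_l),\ g_{l,l},\dots,g_{d,l}\\
&\gets reach_l(X_1,\dots,X_l),\ q_i,\ not\ well_l(X_1,\dots,X_l)
\end{aligned}$$
where $g_{j,l}$ is the generalized literal
$$[\forall X_{l+1},\dots,X_j,Y\cdot pick_{j,l}(X_1,\dots,X_j,Y)\Rightarrow well_l(X_1,\dots,X_{l-1},Y)].$$
Thus $S_d$ is a GgP of arity $d+1$ without constants and free rules.

**Theorem 4.1.** *The program $S_d$ determines $q_0$, and $q_0$ holds iff player 0 wins the stack game.*

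*Proof.* An answer set of the first two groups corresponds to a player $i$ and a set of picked moves with three properties:

- Every picked move starts at a *reachable* position, meaning one that is reached from the empty tuple by picked moves.
- At each reachable position of player $i$, some move is picked.
- At each reachable position of the opponent, all moves are picked.

For positions $\mathbf x,\mathbf x'$ of length $l$, write $\mathbf x\to_l\mathbf x'$ if a picked move leads to $\mathbf x'$ from a position with prefix $\mathbf x$. By minimality, $well_l(\mathbf x)$ holds iff $\mathbf x$ is reachable and starts no infinite $\to_l$-chain. So the third group requires that, for $l\not\equiv i\pmod 2$, no reachable position starts such a chain.

Suppose that an answer set contains $q_i$. Take an infinite play along picked moves, and let $l$ be the least length that occurs infinitely often. From some point on, all lengths are at least $l$. Moves to lengths above $l$ preserve the first $l$ entries, so the remaining positions of length $l$ form a $\to_l$-chain. Hence $l\equiv i\pmod 2$, and player $i$ wins by following picked moves.

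Conversely, suppose that player $i$ wins. By (G1), take a positional winning strategy, and pick the moves that occur in plays following it. The three properties hold.

Let $\mathbf z$ be reachable and of length at least $l\geq 1$. On a path of picked moves from the empty tuple to $\mathbf z$, take the last position of length at most $l$. Lengths grow by at most one per move, so this position has length exactly $l$. Later moves preserve it, so it is a prefix of $\mathbf z$. Thus $\mathbf z$ can be reached from its prefix of length $l$ without going below length $l$.

Consequently, an infinite $\to_l$-chain from a reachable position expands to a play along picked moves in which $l$ is the least length occurring infinitely often. This play follows the strategy, because the strategy is positional. So $l\equiv i\pmod 2$, and we obtain an answer set containing $q_i$.

By (G1), exactly one player wins, and the theorem follows. ∎

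**Theorem 4.2.** *For every $k\ge2$, the GgP $S_{k-1}$, which has arity $k$, determines a query that no FPL sentence of alternation depth less than $k-1$ defines on all countable inputs.*

*Proof.* Put $d=k-1$ and suppose otherwise. By negation, there is a sentence $\varphi$ of alternation depth at most $d-1$ that holds iff player 0 *loses* the stack game. We construct an input whose stack game is the evaluation game of $\varphi$ on that same input.

Unfold the evaluation game of $\varphi$ over the universe $\mathbb N$ into a countable tree. Its leaves carry ground literals, and by (G3) its priorities can be taken in $\{1,\dots,d\}$. Nothing in this tree depends on the input atoms, except who wins at the leaves.

Add a new root of priority 0. Whenever an edge goes from priority $j$ to priority $l>j+1$, subdivide it by nodes of priorities $j+1,\dots,l-1$. Each added node has one child and an arbitrary owner. This does not change the winner of any play. Identify the nodes with distinct natural numbers, in such a way that each leaf is larger than all numbers in its literal.

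Give the root the empty stack. If $u$ has priority $j$ and stack $(x_1,\dots,x_j)$, and its child $v$ has priority $l$, give $v$ the stack $(x_1,\dots,x_{l-1},v)$ and put $move_{j,l}(x_1,\dots,x_j,v)$ into $A$. Different nodes receive different stacks. For an inner node with stack $\mathbf x$ of length $j$, put $own_j(\mathbf x)$ into $A$ iff the node belongs to player 0.

For a leaf $v$ with stack $\mathbf x$ of length $j$, put $own_j(\mathbf x)$ into $A$ iff the literal at $v$ is false in $(\mathbb N,A)$. No other atoms belong to $A$. This is a legitimate recursion on $v$: if the literal concerns the ownership of a leaf, then that leaf is its last argument and is therefore smaller than $v$.

The reachable part of the stack game of $(\mathbb N,A)$ is a copy of the tree. The owner of a leaf cannot move, so player 0 wins at a leaf iff its literal is true. By (G3), player 0 wins the stack game iff $(\mathbb N,A)\models\varphi$. This contradicts the choice of $\varphi$. ∎

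## 5. Relationship with Datalog LITE

In this section, we return to the elimination of unstratified negation. A program whose heads are single atoms is *stratified* if no recursion passes through a naf-atom or through the antecedent of a generalized literal. Each stratum is a simultaneous least fixed point over the lower ones. Hence every Boolean query of a stratified program, guarded or not, is definable in alternation-free FPL.

Datalog LITE is a language of stratified programs with generalized literals in which every rule is guarded or monadic. Every alternation-free $\mu$GF sentence is equivalent to a Datalog LITE query [Gottlob et al. 2002, Theorem 8.5].

### 5.1 Programs with Generalized Literals

Corollary 3.7 with $k=2$ gives the following.

**Corollary 5.1.** *If the input predicates have arity at most two, every query determined by a GgP without constants and free rules is expressible in Datalog LITE.*

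By Theorem 4.2, this fails at arity three. One might attribute the failure to the many answer sets of $S_2$, but it persists when the answer set is unique. Let $L$ be the following GgP, with input predicates $start$, $neg$, $conj$, $some$, and $all$:
$$\begin{aligned}
well(X)&\gets[\forall Z\cdot neg(X,Z)\Rightarrow well(Z)]\\
val(X,Y)&\gets some(X,Y,Z),\ val(X,Z)\\
val(X,Y)&\gets conj(X,Y),\ [\forall Z\cdot all(X,Y,Z)\Rightarrow val(X,Z)]\\
val(X,Z)&\gets neg(X,Z),\ well(X),\ not\ val(Z,Z)\\
q&\gets start(X),\ val(X,X)
\end{aligned}$$

**Theorem 5.2.** *The program $L$ has exactly one answer set on every input. Its query is not defined on all countable inputs by any alternation-free FPL sentence, and hence not by any stratified program.*

*Proof.* In an answer set, $well(x)$ holds iff $x$ starts no infinite $neg$-chain. The set $V_x=\{y\mid val(x,y)\}$ must be the least set closed under the three rules for $val$, with their naf-atoms evaluated in the answer set. If $well(x)$ fails, this fixes $V_x$ outright. Otherwise it fixes $V_x$ in terms of the sets $V_z$ with $neg(x,z)$. By well-founded recursion there is exactly one solution, and it fixes $q$.

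Suppose that an alternation-free sentence $\varphi$ holds exactly when $q$ fails. Unfold its evaluation game over $\mathbb N$ into a tree. By (G3), each strongly connected component of the subformula graph unfolds only LFP variables or only GFP variables. Colour a node 1 if its component unfolds an LFP variable, and 0 otherwise. Add a new root of colour 1, and number the nodes as in Theorem 4.2. The colour changes boundedly often along a branch, and an infinite branch is won by the player of its final colour.

A *zone* is a maximal connected set of nodes of one colour, and we name it by its top node. Its *prover* is the player who loses by staying in it forever. Put $start(r)$ into $A$ for the root $r$. For each node $y$ of each zone $x$, add the following atoms.

- If $y$ is an inner node of the prover, add $some(x,y,z)$ for all children $z$.
- If $y$ is an inner node of the other player, add $conj(x,y)$, and add $all(x,y,z)$ for all children $z$.
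- If a child $z$ lies outside the zone, add $neg(x,z)$.
- If $y$ is a leaf, add $conj(x,y)$ iff the prover wins at $y$ on $(\mathbb N,A)$.

The last clause is again a recursion on $y$.

On this input, $well$ holds everywhere. We show by induction along $neg$ that, for $y$ in zone $x$, the atom $val(x,y)$ holds iff the prover of $x$ wins from $y$. If $neg(x,z)$ holds, the zones $x$ and $z$ have opposite provers. By the induction hypothesis and (G1), $val(x,z)$ then holds iff the prover of $x$ wins from $z$. The second and third rules derive $val(x,y)$ iff the prover can force the play from $y$ to such a winning exit or to a winning leaf. Since staying in the zone forever loses, this is the same as winning from $y$.

The prover at the root is player 0. So $q$ holds iff $(\mathbb N,A)\models\varphi$, a contradiction. ∎

### 5.2 Programs without Generalized Literals

Both lower bounds use generalized literals, and this is unavoidable.

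**Theorem 5.3.** *Let $P$ be a GgP of any arity, without generalized literals, that determines $q$. Then the query is computed by a stratified program without generalized literals. If $P$ has no free rules, that program can be taken to be guarded.*

*Proof.* Put $P_0=P\cup\{\gets not\ q\}$ and $P_1=P\cup\{\gets q\}$. Use Case B if $P$ has no free rules and Case A otherwise, with $k$ large enough. All demands are now true atoms.

We change the winning condition of the satisfiability game. Two consecutive demands $e,e'$ form an *$i$-step* if both are chosen for index $i$, and $e'\prec e$ in the bag where $e'$ is chosen. Builder now loses an infinite play iff, for some $i$, all but finitely many steps are $i$-steps. This condition is $\omega$-regular.

Suppose that Builder wins. As in Lemma 3.3, we obtain sets $M_0,M_1$ on a common input that satisfy condition 1 of Lemma 2.2. Assume that the reduct does not derive some atom of $M_i$. Take a node containing such an atom, and let $e$ be the least one there. It has no witness at this node, since the premises of a witness would be derivable. So $e$ is a demand.

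At the corresponding child, $e$ has a witness, one of whose premises is not derivable. The least underivable true atom at the child is therefore smaller than $e$, and it is again a demand. Continuing gives a play that ends in $i$-steps only, a contradiction. So both $M_i$ are answer sets, contrary to disjointness.

Hence Refuter has a finite-memory winning strategy, with graph $H$. In each cyclic component of $H$, all edges are $i$-steps for a single $i$. Otherwise, repeating a closed walk through all its edges would win for Builder. In particular, $i_s=i$ throughout the component. Give its vertices priority $1-i$, and give vertices outside cyclic components priority 0.

As in Theorem 3.6, if $P_i$ has an answer set on $\mathcal A$, then player $i$ wins $\mathcal G(\mathcal A)$ by playing the induced types. Indeed, an infinite sequence of $i$-steps would descend in a well-order. So player 0 wins iff $q$ holds.

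The winner at $(s,\mathbf b)$ depends only on $s$ and $\mathbf b_{I_s}$. Introduce a predicate $win_s$ of arity $|I_s|$, meaning that player $i_s$ wins. For each type $\rho$ that this player may choose at $s$, take the rule
$$win_s(\mathbf X)\gets\delta_\rho(\mathbf X,\mathbf Y),\ \ell_{t_1},\dots,\ell_{t_n}.$$
Here $t_1,\dots,t_n$ are the successors selected by the possible replies to $\rho$. The literal $\ell_t$ is $win_t((\mathbf X,\mathbf Y)_{I_t})$ if $i_t=i_s$, and the corresponding naf-atom otherwise. The opening gives rules of the same form with head $q$.

Within a component all recursion is positive, so the components of $H$ stratify this program. Player $i_s$ loses by staying in the component of $s$ forever. Thus this player wins iff he can force the play to a winning position of a lower component, or to a point where the opponent cannot reply. By induction on the strata and (G1), that is exactly what the rules compute. In Case B, $\delta_\rho$ supplies a guard for each rule. ∎

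## 6. Conclusions and Directions for Further Research

For $k\ge2$, the guesses of a GgP of arity $k$ that determines a query can be replaced by fixed points of alternation depth $k-1$, and in general by no smaller depth. For programs without constants and free rules, a stratified program suffices over binary inputs, and at every arity if there are no generalized literals. With ternary inputs and generalized literals it does not suffice, even if the answer set is always unique.

Three questions remain open. First, we do not know whether GgPs with exactly one answer set on every input reach beyond alternation depth two. Second, our notion of determination ranges over all countable inputs, and both lower bounds use infinite ones, so the corresponding problem for finite inputs alone is not settled here. Third, for loosely guarded programs the size of a bag is no longer bounded by the arity, and it would be interesting to find the parameter that governs alternation there.
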